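\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{exa}{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\cM{\mathcal{M}}
\def\eps{\varepsilon}
\def\dd{{\rm d}}

\begin{document}

\title{Limit Laws for Radial Distributions:\\ Sharp Tail Thresholds under Shape Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider radial densities proportional to $\psi(\|x\|)$, where $\psi$ is fixed and has finite moments, and ask which nondegenerate laws can be the limit of the centered and rescaled magnitude as the dimension increases. Arias-Castro and Pu obtained normal and reflected Gamma limits under regularity assumptions. We show that there are no others if $\psi$ is nonincreasing and eventually at most $\exp(-u^\beta)$ for some $\beta>0$. This is sharp: under any envelope $\exp(-u^{o(1)})$, every law on the line is the limit, along the whole sequence of dimensions, for some nonincreasing $\psi$. For Gaussian scale mixtures, only the normal limit is possible under an envelope $\exp(-c\log^3u)$, while every law occurs under any envelope $\exp(-o(\log^3u))$. Both results come from a dichotomy for scale mixtures of a regular kernel. For arbitrary $\psi$, we find all the limits of the magnitude standardized by its mean and standard deviation.
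\end{abstract}

\section{Introduction}\label{sec:intro}

Radial and elliptical densities are a common substitute for the normal density in high-dimensional classification and clustering. Their nonparametric ingredient is a function of one variable, on which it is natural to put a shape constraint. In a radial model, all the information about this function is in the magnitudes of the observations, so one would like to know what the law of the magnitude can look like when the dimension is large.

We adopt the framework of \citet{AP}. A \emph{shape function} is a measurable $\psi:(0,\infty)\to[0,\infty)$ such that $0<\int_0^\infty u^d\psi(u)\dd u<\infty$ for all $d\ge1$. The magnitude $U_d$ of a vector with density proportional to $\psi(\|x\|)$ on $\R^{d+1}$ has density proportional to $u^d\psi(u)$. We call $G$ a \emph{limit law} of $\psi$ if $G$ is nondegenerate and there are $a_d>0$ and $b_d\in\R$ such that
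\begin{equation}\label{limit}
(U_d-b_d)/a_d\Rightarrow G,\qquad\text{as $d\to\infty$ through all the integers.}
\end{equation}
We refer to convergence after such a normalization as convergence \emph{in type}. Two laws have the same type if one is the image of the other by an increasing affine map. By the convergence of types theorem, a nondegenerate limit is unique up to type.

Let $G_0$ be the standard normal law. For $\gamma\ne0$, let $G_\gamma$ be the law of $1/\gamma-\gamma\Gamma$, where $\Gamma$ is Gamma with shape $1/\gamma^2$ and rate 1. For $\gamma>0$ this is a reflected Gamma law. \citet{AP} obtain a reflected Gamma limit when $\psi$ behaves like a power at the edge of a compact support, and a normal limit for a class of regular $\psi$ with non-compact support, where they speculate that other limits may exist. From these results they argue that very different shape functions become hard to tell apart, and that Gaussian models may enjoy a form of universality.

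We determine how far this short list of limits extends. For each class in the table below there is a threshold on the tail. On one side, with no further regularity assumption, the list is complete. On the other side, every nondegenerate law on $\R$ is a limit law.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Class of $\psi$ & Light tails & Their limit laws & Every law occurs under any\\
\midrule
Nonincreasing & $\psi\le e^{-u^\beta}$, $\beta>0$ & $G_\gamma$, $0\le\gamma\le1$ & envelope $\exp(-u^{o(1)})$\\
Gaussian scale mixtures & $\psi\le e^{-c\log^3u}$, $c>0$ & $G_0$ & envelope $\exp(-o(\log^3u))$\\
All & compact support & $G_\gamma$, $\gamma\ge0$ & positive envelope on $\P(U_1>u)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The bounds are for large $u$, the last envelope is nonincreasing, and laws are listed up to type. The results for light tails identify the limit when there is one; they do not assert that there is one.

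The laws of $\log U_d$ belong to an exponential family with parameter $d$. For a \emph{real} parameter, \citet{BKR} showed that the only limits in type are normal or, up to sign, Gamma. A dimension is an integer, however, and the mass can move to a remote shell between one dimension and the next. The thresholds measure when the tail is heavy enough for this to happen as often as the shape constraint requires.

Section~\ref{sec:light} treats light tails and Section~\ref{sec:heavy} constructs the examples for heavier tails. Section~\ref{sec:free} drops the shape constraint. Section~\ref{sec:discussion} compares our results with earlier work and returns to statistical modeling.

\section{The case of light tails}\label{sec:light}

For real $t\ge1$, let $U_t$ have density proportional to $u^t\psi(u)$, and put
\[
Y_t=\log U_t,\qquad K(t)=\log\int_0^\infty u^t\psi(u)\dd u.
\]
If $Y_t$ has law $\nu$, then $Y_{t+\theta}$ has the tilted law $\nu^\theta(\dd y)\propto e^{\theta y}\nu(\dd y)$. For $t>1$, $Y_t$ has mean $K'(t)$ and variance $K''(t)$. With $h=(K'')^{-1/2}$, its skewness is $-2h'(t)$, and the cumulant generating function of the standardized $Y_t$ has second derivative $h(t)^2/h(t+\theta h(t))^2$ at $\theta$. For $G_\gamma$ this second derivative is $(1+\gamma\theta)^{-2}$. So, by the continuity theorem for moment generating functions, in any exponential family and for any $c>0$,
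\begin{equation}\label{criterion}
\text{if }\sup_{|t-t_n|\le ch(t_n)}|h'(t)-\gamma|\to0,\quad\text{then }h(t_n)(Y_{t_n}-\E Y_{t_n})\Rightarrow G_\gamma .
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line.

We express shape constraints through scale mixtures. Let $\varphi$ be a bounded nonincreasing shape function. For $t\ge0$, let $W_t$ be the analogue of $Y_t$ for $\varphi$, and let $\sigma(t)$ be its standard deviation. We call $\varphi$ a \emph{regular kernel} if
\begin{equation}\label{kernel}
\sigma\text{ decreases to }0\quad\text{and}\quad(1/\sigma)'(t)\to\gamma_\varphi\in[0,\infty)\quad\text{as }t\to\infty.
\end{equation}
Then $1/\sigma$ is Lipschitz, and \eqref{criterion} gives
\begin{equation}\label{W}
(W_t-\E W_t)/\sigma(t)\Rightarrow G_{\gamma_\varphi},\qquad t\to\infty.
\end{equation}
The threshold will be stated in terms of
\[
\ell(t)=\int_0^t\sigma(r)\dd r,
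\]
the arc length of the family $(W_t)$ in the Fisher metric. The function $\ell$ is concave and increases to infinity, and $\E W_t=\E W_0+\int_0^t\sigma^2=o(\ell(t))$.

Let $\cM(\varphi)$ be the class of shape functions of the form $\psi(u)=\int e^{-s}\varphi(e^{-s}u)\pi(\dd s)$, with $\pi$ a measure on $\R$. For such $\psi$, a change of variables shows that, in law,
\begin{equation}\label{sum}
Y_t=W_t+S_t,\qquad\text{with $S_t$ independent of $W_t$ and }\ \P(S_t\in\dd s)\propto e^{ts}\pi(\dd s).
\end{equation}

\begin{exa}
For an integer $m\ge1$, the kernel $\varphi(u)=(1-u)^{m-1}\I\{u<1\}$ has $\sigma(t)^2=\sum_{j=1}^m(t+j)^{-2}$. It is regular, with $\gamma_\varphi=m^{-1/2}$ and $\ell(t)\sim\sqrt m\log t$. When $m=1$, $\cM(\varphi)$ is the class of all nonincreasing shape functions, up to null sets. For $p>0$, the kernel $\varphi(u)=\exp(-u^p)$ has $\sigma(t)^2=\sum_{j\ge0}(t+1+pj)^{-2}$. It is regular, with $\gamma_\varphi=0$ and $\ell(t)\sim2\sqrt{t/p}$. When $p=2$, $\cM(\varphi)$ is the class of Gaussian scale mixtures.
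\end{exa}

\subsection{From integer to real dimensions}

We first note that concentration lets us fill the gap between consecutive integers.

\begin{prp}\label{prp:fill}
Let $\psi$ be a shape function with limit law $G$. Let $t_n\to\infty$ and $d_n=\lfloor t_n\rfloor$. If $\E|U_{d_n}/r_n-1|\to0$ for some $r_n>0$, then $Y_{t_n}$ converges in type to $G$.
\end{prp}

\begin{proof}
As $G$ is nondegenerate, the constants in \eqref{limit} satisfy $a_{d_n}/r_n\to0$ and $b_{d_n}/r_n\to1$. By the delta method, $Y_{d_n}$ converges in type to $G$. With $V_n=U_{d_n}/r_n$, the likelihood ratio of $U_{t_n}$ to $U_{d_n}$ is $V_n^{t_n-d_n}/\E V_n^{t_n-d_n}$. It tends to 1 in $L^1$, because $|v^x-1|\le|v-1|$ for $0\le x\le1$. So the total variation distance between the two laws tends to 0.
\end{proof}

Variances need not converge in \eqref{limit}, so we measure spread by quantiles. Given a nondegenerate $G$, fix $\alpha\in(0,1/2)$ such that its quantiles of orders $\alpha$ and $1-\alpha$ are unique and distinct, and change $G$ within its type so that they are 0 and 1. Let $y_\alpha(t)$ be the smallest $\alpha$-quantile of $Y_t$, and let
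\[
w(t)=y_{1-\alpha}(t)-y_\alpha(t)>0.
\]
The quantiles are nondecreasing in $t$, so $w$ is locally bounded. If $Y_{t_n}$ converges in type to $G$, then $(Y_{t_n}-y_\alpha(t_n))/w(t_n)\Rightarrow G$.

The following is a local version of the theorem of \citet{BKR}. It only needs convergence on a sequence of short windows.

\begin{prp}\label{prp:local}
Let $\psi$ be a shape function, let $\Theta$ be $[0,c]$ or $[-c,c]$, and let $t_n\to\infty$ and $w_n=w(t_n)$. Assume that $Y_{t_n+\theta_n/w_n}$ is defined and converges in type to $G$ for every sequence $\theta_n\in\Theta$. Then $G$ has the type of $G_\gamma$ for some $\gamma\in\R$. Moreover, with $\varsigma$ the standard deviation of $G$,
\begin{equation}\label{ratio}
\frac{w(t_n+\theta/w_n)}{w_n}\to\frac1{1+\gamma\varsigma\theta}\qquad\text{for all $\theta\in\Theta$ close enough to 0.}
\end{equation}
\end{prp}

\begin{proof}
Let $\nu_n$ be the law of $(Y_{t_n}-y_\alpha(t_n))/w_n$. Then $\nu_n\Rightarrow G$, and $\nu_n^\theta$ is the law of $(Y_{t_n+\theta/w_n}-y_\alpha(t_n))/w_n$. Take $p\in(0,1)$ larger than every atom of $G$, and a compact interval $J$ with $G(J)>p$ and $G(\partial J)=0$.

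\smallskip\noindent{\em Tightness.}
Suppose that $(X_n-b_n)/a_n\Rightarrow G$ and $\P(X_n\in J)\ge p$. We claim that $(X_n)$ is tight. The intervals $(J-b_n)/a_n$ have mass at least $p$ under a tight sequence of laws, so they all meet a fixed compact set. If $a_n$ were unbounded, they would shrink to a point along a subsequence, and $G$ would have an atom of mass at least $p$. Hence $a_n$ is bounded, and then so is $b_n$, which proves the claim.

\smallskip\noindent{\em Convergence of the tilts.}
For large $n$, let $\delta_n$ be the largest number in $[0,c]$ such that $\nu_n^\theta(J)\ge p$ for all $\theta\in\Theta\cap[-\delta_n,\delta_n]$. Suppose that $\theta_n$ lies in this set and $\theta_n\to\theta$, possibly along a subsequence. By the claim, $(\nu_n^{\theta_n})$ is tight. Also, $e^{\theta_nx}\nu_n(\dd x)$ converges vaguely to the nonzero measure $e^{\theta x}G(\dd x)$, so every limit point of $(\nu_n^{\theta_n})$ is proportional to that measure. Therefore $G^\theta$ exists and $\nu_n^{\theta_n}\Rightarrow G^\theta$.

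If $\delta_n\to0$ along a subsequence, then by continuity in $\theta$ we have $\nu_n^{\theta_n}(J)=p$ for some $\theta_n\in\Theta$ with $|\theta_n|=\delta_n$. But we just showed that $\nu_n^{\theta_n}(J)\to G(J)>p$. So there is $\delta>0$ with $\delta_n\ge\delta$ for large $n$, and $\nu_n^\theta\Rightarrow G^\theta$ for all $\theta\in\Theta\cap[-\delta,\delta]$. These $G^\theta$ are nondegenerate, hence of the type of $G$.

\smallskip\noindent{\em Identification.}
The law $G^{\delta/2}$ has a finite moment generating function near 0, and so does $G$. Let $\kappa$ be the cumulant generating function of $G$, and let $-2\gamma$ be its skewness. All the $G^\theta$ above have this skewness, which means that $((\kappa'')^{-1/2})'=\gamma$. Thus $\kappa''(\theta)=\varsigma^2(1+\gamma\varsigma\theta)^{-2}$, first for small $\theta\in\Theta$ and then, by analyticity, near 0. So $G$ has the type of $G_\gamma$. Comparing standard deviations, the affine map taking $G$ to $G^\theta$ has slope $1/(1+\gamma\varsigma\theta)$, and \eqref{ratio} follows from the convergence of quantiles.
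\end{proof}

\subsection{Limit laws of scale mixtures}

We can now state the first half of the dichotomy.

\begin{thm}\label{thm:light}
Let $\varphi$ be a regular kernel and $\psi\in\cM(\varphi)$. Assume that $\psi(u)\le u^{-\lambda(u)}$ for large $u$, where $\lambda\ge0$ is eventually nondecreasing and
\begin{equation}\label{light}
\limsup_{u\to\infty}\frac{\ell(\lambda(u))}{\log u}>0.
\end{equation}
Then any limit law of $\psi$ has the type of $G_\gamma$ for some $\gamma\in[0,\gamma_\varphi]$. Each of these laws occurs for some $\psi$ and $\lambda$ satisfying the assumptions.
\end{thm}

\setcounter{exa}{0}
\begin{exa}[Continued]
If $\psi$ is nonincreasing and eventually at most $\exp(-u^\beta)$ with $\beta>0$, take $\lambda(u)=u^\beta/\log u$. A limit law is then normal, or reflected Gamma with shape at least 1. If $\psi$ is a Gaussian scale mixture and eventually at most $\exp(-c\log^3u)$, take $\lambda(u)=c\log^2u$. A limit law is then normal.
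\end{exa}

\begin{proof}
Let $G$ be a limit law of $\psi$.

\smallskip\noindent{\em Blocks of dimensions where the mean moves little.}
By \eqref{light} there are $R_n\to\infty$ with $\log R_n\le C\ell(\lambda(R_n))$. Put $z_n=\lambda(R_n)/2-1$, which tends to infinity. For $u\ge R_n$ we have $\psi(u)\le u^{-2z_n-2}$, so that $e^{K(2z_n)}\le R_n^{2z_n}e^{K(1)}+1$. As $K$ is convex, $K(z_n)\ge-Cz_n$ and
\[
K'(z_n)\le\frac{K(2z_n)-K(z_n)}{z_n}\le2\log R_n+C\le C\ell(z_n),
\]
where the last step uses the concavity of $\ell$. Let $\tau_j=\ell^{-1}(j)$. If $K'(\tau_{j+3})-K'(\tau_j)$ tended to infinity, then so would $K'(t)/\ell(t)$. Hence there are $A<\infty$ and $j_n\to\infty$ such that
\begin{equation}\label{block}
K'(\tau_{j_n+3})-K'(\tau_{j_n})\le A.
\end{equation}
Let $I_n=[\tau_{j_n+1},\tau_{j_n+2}]$. Note that $\tau_{j+1}-\tau_j\ge1/\sigma(\tau_j)\to\infty$. Since $1/\sigma$ is Lipschitz, this also gives
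\begin{equation}\label{long}
\sigma(t)|I_n|\ge c,\qquad t\in I_n.
\end{equation}

\smallskip\noindent{\em Concentration on the blocks.}
Take any $t_n\in I_n$, and put $d_n=\lfloor t_n\rfloor$ and $V_n=e^{-K'(d_n)}U_{d_n}$. For fixed $\theta\in\R$ and large $n$, both $d_n$ and $d_n+\theta$ lie in $[\tau_{j_n},\tau_{j_n+3}]$, so by \eqref{block},
\[
\log\E V_n^\theta=K(d_n+\theta)-K(d_n)-\theta K'(d_n)\le A|\theta|.
\]
Thus $(\log V_n)$ is tight and each power of $V_n$ is uniformly integrable for large $n$. Let $V$ be a limit of $V_n$ along a subsequence. Then $\E\log V=0$ and $\E V^\theta\le e^{A|\theta|}$ for all $\theta$, so $|\log V|\le A$. Along the same subsequence, $e^{-K'(d_n)}U_{d_n+1}$ converges to the size-biased variable $V^*$, whose law is $v\P(V\in\dd v)/\E V$.

Suppose that $V$ is nondegenerate. Then $V$ and $V^*$ both have the type of $G$. They have the same compact support, so the increasing affine map relating them is the identity. This contradicts $\E V^*=\E V^2/\E V>\E V$. Hence $V=1$, and $\E|V_n-1|\to0$. By Proposition~\ref{prp:fill},
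\begin{equation}\label{onblocks}
Y_{t_n}\text{ converges in type to $G$ for every sequence }t_n\in I_n.
\end{equation}

Define $D_n=\sup_{t\in I_n}w(t)\,{\rm dist}(t,\partial I_n)$. Passing to a subsequence, either $D_n\to\infty$ or $D_n$ is bounded.

\smallskip\noindent{\em First case: $D_n\to\infty$.}
Choose $t_n\in I_n$ attaining the supremum within a factor $1-1/n$, and let $w_n=w(t_n)$. Uniformly in $|\theta|\le1$, the point $t_n+\theta/w_n$ lies in $I_n$, at distance $(1+o(1))\,{\rm dist}(t_n,\partial I_n)$ from $\partial I_n$. By the choice of $t_n$, we get $w(t_n+\theta/w_n)\le(1+o(1))w_n$. By \eqref{onblocks}, Proposition~\ref{prp:local} applies with $\Theta=[-1,1]$. The limit in \eqref{ratio} is at most 1 for both signs of $\theta$, so $\gamma=0$.

\smallskip\noindent{\em Second case: $D_n$ is bounded.}
The variable $Y_t$ has mass $1-2\alpha$ in an interval of length $w(t)$. Conditioning on $S_t$ in \eqref{sum}, $W_t$ has at least this mass in some interval of the same length. As the limit in \eqref{W} is continuous, $w(t)\ge c\sigma(t)$ for large $t$. Let $t_n$ be the midpoint of $I_n$ and $w_n=w(t_n)$. With \eqref{long} and $w_n|I_n|\le2D_n$, we find that $w_n$, $\sigma(t_n)$ and $1/|I_n|$ are of the same order. So Proposition~\ref{prp:local} applies with a small enough $c$, and $G$ has the type of some $G_\gamma$.

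Along a subsequence, $\sigma(t_n)/w_n$ has a positive limit. Center \eqref{sum} at $t=t_n$ and divide by $w_n$. The left side converges, and so does the first summand by \eqref{W}, so the second summand is tight. Thus $G_\gamma$ is the law of $aZ+S$, where $a>0$, $Z\sim G_{\gamma_\varphi}$, and $S$ is independent of $Z$. Since $Z$ is unbounded below, $\gamma\ge0$. The characteristic functions satisfy $|\widehat G_\gamma(\xi)|\le|\widehat G_{\gamma_\varphi}(a\xi)|$, where
\[
|\widehat G_\gamma(\xi)|=(1+\gamma^2\xi^2)^{-1/(2\gamma^2)}\quad(\gamma\neq0),\qquad|\widehat G_0(\xi)|=e^{-\xi^2/2}.
\]
Letting $\xi\to\infty$ gives $\gamma\le\gamma_\varphi$.

\smallskip\noindent{\em Each of these laws occurs.}
A nonincreasing $\psi$ satisfies $\psi(u)u^{t+1}/(t+1)\le e^{K(t)}$, and $K(t)\le K(2)+(t-2)K'(t)$ for $t\ge2$. Using $\log(t+1)\le t$, we get
\begin{equation}\label{tail}
\psi(u)\le u^{-t/2}\qquad\text{whenever }t\ge2\text{ and }\log u\ge\max\{6,K(2),3K'(t)\}.
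\end{equation}
If $\pi$ is supported on $(-\infty,0]$, then $K'(t)\le\E W_t=o(\ell(t))$. By \eqref{tail}, the assumptions then hold with $\lambda(u)=\frac12\ell^{-1}(\log u)$.

For $\gamma=\gamma_\varphi$ take $\psi=\varphi$. For the other values we have $\gamma_\varphi>0$, so $\sigma(t)\sim1/(\gamma_\varphi t)$, and by \eqref{W}, $-tW_t$ converges after centering to the Gamma law with shape $\gamma_\varphi^{-2}$ and rate 1. If $0<\gamma<\gamma_\varphi$, take $\pi(\dd s)=|s|^{b-1}\I\{s<0\}\dd s$ with $b=\gamma^{-2}-\gamma_\varphi^{-2}$. Then $-tS_t$ is Gamma with shape $b$ and rate 1, and the shapes add. If $\gamma=0$, take for $\pi$ the reflected L\'evy law with $\int e^{ts}\pi(\dd s)=e^{-\sqrt t}$. Then $S_t$ has standard deviation $\frac12t^{-3/4}\gg\sigma(t)$ and is asymptotically normal by \eqref{criterion}. In each case $Y_d$ converges in type to $G_\gamma$ at a scale tending to 0, so $U_d$ converges in type to $G_\gamma$ by the delta method.
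\end{proof}

\subsection{Limit laws under a convexity assumption}

In the non-compact case, \citet{AP} work with a different constraint, to which they add a Taylor condition in order to get a normal limit. That constraint alone already rules out any other limit.

\begin{thm}\label{thm:convex}
Let $\psi$ be a shape function. Assume that, for large $u$, $\psi$ is positive and differentiable and $L(u)=-u\psi'(u)/\psi(u)$ is nondecreasing, and that $L(u)/\log u\to\infty$. Then any limit law of $\psi$ is normal.
\end{thm}

\begin{proof}
Let $G$ be a limit law. As $U_d\to\infty$ in probability, we may set $\psi$ to zero on a bounded interval, so that each $Y_t$ has a log-concave density. A standardized log-concave variable $X$ satisfies $\P(|X|>x)\le e^{1-x}$ for $x>1$ \citep{LV}. Skewnesses are therefore bounded, and $h=(K'')^{-1/2}$ is Lipschitz on $[2,\infty)$. The assumption $L(u)/\log u\to\infty$ gives $K(t)=o(t^2)$, so $h$ is unbounded there.

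Take any $t_n\ge2$ with $h(t_n)\to\infty$. Then $h(\lfloor t_n\rfloor)\to\infty$, and by the tail bound Proposition~\ref{prp:fill} applies with $\log r_n=K'(\lfloor t_n\rfloor)$. So $Y_{t_n}$ converges in type to $G$. By the tail bound again, the standardized $Y_{t_n}$ converges with all its moments to the standardized $G$. Writing $-2\gamma$ for the skewness of $G$, we have shown that $h'(t)\to\gamma$ as $h(t)\to\infty$.

Now let $t_n$ be the first time that $h$ reaches $n$. Then $h'(t_n)\ge0$, so $\gamma\ge0$. If $\gamma>0$, then $h$ grows linearly once it is large. So $K''$ is integrable and $K'$ is bounded, which is impossible as the support is unbounded. Hence $\gamma=0$. For small $c$ we have $h\ge n/2$ on $[t_n-cn,t_n+cn]$, and \eqref{criterion} shows that $G$ is normal.
\end{proof}

\section{The case of heavier tails}\label{sec:heavy}

We now show that nothing remains of Theorem~\ref{thm:light} when \eqref{light} fails. The mixing measure will consist of small, widely separated copies of the target law. A copy must be wider than $\sigma(d)$, or the kernel would blur it. It can then serve for only $o(1/\sigma(d))$ dimensions before tilting deforms it. So slightly more than $\ell(d)$ copies are needed to reach dimension $d$, which explains the threshold.

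\subsection{A gluing construction}

Consecutive copies are given equal weight at a half-integer, so that the transitions are not seen in any actual dimension.

\begin{prp}\label{prp:glue}
Let $2\le d_1<d_2<\cdots$ be integers. Let $x_1=0$ and $x_{k+1}=x_k+\Delta_k$, where $1\le\Delta_k\to\infty$. Let $\rho_k$ be a law on $[-\eta_k,\eta_k]$, where $\eta_k\le1/4$ and $\eta_k(d_{k+1}-d_k)\to0$. Then there is a measure $\pi=\sum_k\pi_k$, with $\pi_k$ equivalent to the translate of $\rho_k$ by $x_k$, such that $\int e^{ts}\pi(\dd s)<\infty$ for all $t\in\R$ and the variables $S_t$ with laws proportional to $e^{ts}\pi(\dd s)$ satisfy the following.
\begin{enumerate}
\item[(a)] The total variation distance between the law of $S_d-x_k$ and $\rho_k$ tends to 0 as $k\to\infty$, uniformly over integers $d\in[d_k,d_{k+1})$.
\item[(b)] $\E S_d\le x_k+C$ for all integers $d\in[d_k,d_{k+1})$.
\item[(c)] $\P(|S_1-x_k|\le1/4)\le e^{1-d_k/2}$ for $k\ge2$.
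\end{enumerate}
\end{prp}

\begin{proof}
Let $\pi_k$ be the translate by $x_k$ of $p_ke^{-d_ks}\rho_k(\dd s)$, and let $m_k(t)=\int e^{ts}\pi_k(\dd s)$. Take $p_1=1$, and choose $p_{k+1}>0$ so that $m_{k+1}=m_k$ at $T_k=d_{k+1}-1/2$. The derivative of $\log m_k$ is within $1/4$ of $x_k$, so that of $\log(m_{k+1}/m_k)$ is at least $\Delta_k/2$. Hence
\begin{equation}\label{geometric}
\frac{m_{j+1}(t)}{m_j(t)}\le e^{-(T_j-t)\Delta_j/2}\quad(t\le T_j),\qquad
\frac{m_j(t)}{m_{j+1}(t)}\le e^{-(t-T_j)\Delta_j/2}\quad(t\ge T_j).
\end{equation}
The first inequality shows that $\sum_jm_j(t)<\infty$. With $t=1$ and $j=k-1$ it also gives (c).

Let $d\in[d_k,d_{k+1})$ be an integer. Then $T_j-d\ge1/2$ for $j\ge k$, and $d-T_j\ge1/2$ for $j<k$. Multiplying the inequalities \eqref{geometric},
\[
m_j(d)/m_k(d)\le e^{-|x_j-x_k|/4}\qquad\text{for all }j.
\]
As $|x_j-x_k|\ge|j-k|$, the sum $\sum_j|x_j-x_k|e^{-|x_j-x_k|/4}$ is bounded uniformly in $k$, which gives (b). Also,
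\[
\sum_{j\ne k}m_j(d)/m_k(d)\le C(e^{-\Delta_{k-1}/4}+e^{-\Delta_k/4})\to0.
\]
Given that $S_d$ comes from the $k$th component, $S_d-x_k$ has density proportional to $e^{(d-d_k)s}$ with respect to $\rho_k$. This function tends to 1 uniformly on $[-\eta_k,\eta_k]$, which proves (a).
\end{proof}

\subsection{Every law is a limit law}

\begin{thm}\label{thm:heavy}
Let $\varphi$ be a regular kernel and let $\lambda\ge0$ satisfy $\ell(\lambda(u))=o(\log u)$ as $u\to\infty$. Let $G$ be any nondegenerate law on $\R$ and let $\omega_d\to\infty$. Then there is a bounded $\psi\in\cM(\varphi)$, with $\psi(u)\le u^{-\lambda(u)}$ for large $u$, such that
\[
(U_d/u_d-1)/\eps_d\Rightarrow G,\qquad d\to\infty,
\]
for some $u_d>0$ and some $\eps_d>0$ with $\eps_d\to0$ and $\eps_d=O(\omega_d\sigma(d))$.
\end{thm}

Every nondecreasing $\lambda\ge0$ falls under exactly one of Theorems~\ref{thm:light} and~\ref{thm:heavy}.

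\setcounter{exa}{0}
\begin{exa}[Continued]
Let $\beta(u)>0$ tend to 0, however slowly. Every nondegenerate law is the limit law of a nonincreasing $\psi$ that is eventually at most $\exp(-u^{\beta(u)})$. It is also the limit law of a Gaussian scale mixture that is eventually at most $\exp(-\beta(u)\log^3u)$. In the latter case the shell has relative width $O(\omega_d/\sqrt d)$, which is arbitrarily close to the order for the normal distribution.
\end{exa}

\begin{proof}
{\em A slowly growing sequence.}
Replacing $\lambda(u)$ by $\max\{\lambda(u),\ell^{-1}(\sqrt{\log u})\}$, we may assume that $\lambda(u)\to\infty$. Let $N(u)=\lceil2\lambda(u)\rceil$. By concavity, $\ell(N(u))=o(\log u)$. Fix $u_0$ such that $\ell(N(u))\le\log u$ for $u\ge u_0$, and define
\[
\Omega(d)=\inf\big\{\log u/\ell(N(u)):u\ge u_0,\ N(u)\ge d\big\}.
\]
The constraints force $\log u\ge\ell(d)$, so $\Omega(d)\to\infty$. Therefore
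\[
g(d)=\inf_{n\ge d}\min\{\sigma(n)^{-1/3},\ \omega_n,\ \Omega(n)^{1/5}\}
\]
is nondecreasing and tends to infinity.

\smallskip\noindent{\em Construction.}
Take $d_1\ge2$ with $g(d_1)\ge4$. Writing $g_k=g(d_k)$ and $\sigma_k=\sigma(d_k)$, define recursively
\[
d_{k+1}=d_k+\big\lceil1/(g_k^3\sigma_k)\big\rceil,\qquad\Delta_k=g_k.
\]
Let $Z\sim G$, and let $\rho_k$ be the law of $g_k\sigma_kZ\,\I\{|Z|\le g_k\}$, so that we can take $\eta_k=g_k^2\sigma_k$. Because $g_k^3\sigma_k\le1$, we have $\eta_k\le1/4$ and $\eta_k(d_{k+1}-d_k)\le2/g_k\to0$. Let $\pi$ be given by Proposition~\ref{prp:glue}, and let $\psi$ be the corresponding member of $\cM(\varphi)$. It is bounded because $\int e^{-s}\pi(\dd s)<\infty$. Since $d_{k+1}-d_k\le2/\sigma_k$ and $1/\sigma$ is Lipschitz,
\begin{equation}\label{comparable}
c\sigma_k\le\sigma(t)\le\sigma_k,\qquad d_k\le t\le d_{k+1}.
\end{equation}

\smallskip\noindent{\em Limit law.}
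For $d_k\le d<d_{k+1}$, put $\eps_d=g_k\sigma_k$ and $\log u_d=\E W_d+x_k$. Then $\eps_d\le g_k^{-2}\to0$, and $\eps_d\le C\omega_d\sigma(d)$ by \eqref{comparable}. By \eqref{sum},
\[
\frac{Y_d-\log u_d}{\eps_d}=\frac{W_d-\E W_d}{\eps_d}+\frac{S_d-x_k}{\eps_d}.
\]
The first term has standard deviation at most $1/g_k$. The second converges in law to $G$ by (a). The delta method gives the stated limit for $U_d$.

\smallskip\noindent{\em Tail.}
By \eqref{comparable}, $\ell(d_{j+1})-\ell(d_j)\ge c/g_j^3$, so that
\[
x_k=\sum_{j<k}g_j\le C\sum_{j<k}g_j^4\,\big(\ell(d_{j+1})-\ell(d_j)\big)\le Cg_k^4\,\ell(d_k).
\]
With (b), we get for large integers $d$
\[
3K'(d)=3\E W_d+3\E S_d\le Cg(d)^4\ell(d)\le\Omega(d)\ell(d).
\]
At $d=N(u)$ the right side is at most $\log u$, by the definition of $\Omega$. So \eqref{tail} gives $\psi(u)\le u^{-N(u)/2}\le u^{-\lambda(u)}$ for large $u$.
\end{proof}

\section{The case of no shape constraint}\label{sec:free}

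\subsection{Arbitrary normalization}

With no kernel the copies can be as narrow as we like, and no rate of decay of the tail probability restricts the limit.

\begin{thm}\label{thm:free}
Let $F$ be positive and nonincreasing on $(0,\infty)$. Every nondegenerate law $G$ is the limit law of a shape function such that $\P(U_1>u)\le F(u)$ for all $u\ge2$.
\end{thm}

\begin{proof}
We use Proposition~\ref{prp:glue} with $\Delta_k=k$, and with $d_k$ so large that $e^{1-d_k/2}\le2^{-k}F(e^{x_k+1})$. Let $\rho_k$ be the law of $(Z\,\I\{|Z|\le k\}+\xi/k)/(8k^2d_{k+1})$, where $Z\sim G$ and $\xi$ is independent and uniform on $[0,1]$. We can take $\eta_k=1/(4kd_{k+1})$. The measure $\pi$ is absolutely continuous. Let $\psi$ be the density of its image by $s\mapsto e^s$, so that $Y_t=S_t$ in law. By (a) and the delta method, $G$ is a limit law of $\psi$. Summing (c) over those $k$ with $x_k+1/4>\log u$ gives the tail bound.
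\end{proof}

\subsection{Normalization by the mean and standard deviation}

With the classical normalization the list is short again, with no assumption on the shape or the tail, but it contains a third family. Let $\mathcal S$ be the set of laws of positive variables $V$ with finite mean such that $V^*$ has the law of $qV$ for some $q>1$. These laws have the moments of a lognormal law. They include the lognormal laws and some discrete laws; see \citet{VSL} and \citet[Section~9]{AGK}.

\begin{thm}\label{thm:standard}
As $\psi$ ranges over all shape functions, the nondegenerate limits of $(U_d-\E U_d)/\sqrt{{\rm Var}\,U_d}$ are, up to type, exactly the laws $G_\gamma$ with $\gamma\ge0$ and the laws in $\mathcal S$. As $\psi$ ranges over shape functions with compact support, the limit laws \eqref{limit} are, up to type, exactly the $G_\gamma$ with $\gamma\ge0$.
\end{thm}

\begin{proof}
Let $G$ be the limit and $V_d=U_d/\E U_d$. For the first statement, note that the standardized $U_d$ has $L^1$ norm at most $2/\sqrt{{\rm Var}\,V_d}$, so $\E V_d^2$ must be bounded. Since $\log\E V_d^2=K(d+2)-2K(d+1)+K(d)$, the second differences of $K$ on the integers are bounded. It follows that $\E V_d^j$ stays bounded as $d\to\infty$, for each $j\in\mathbb Z$. So either $\E|V_d-1|\to0$, or $V_d$ converges along a subsequence, with all its moments, to a nondegenerate $V>0$. If $\psi$ has compact support, then $U_d$ is bounded and tends in probability to the edge of the support \citep[Theorem~1]{AP}, so the first alternative holds.

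\smallskip\noindent{\em With concentration.}
By Proposition~\ref{prp:fill}, $Y_t$ converges in type to $G$ as $t\to\infty$ through the reals. Let $T_n=n+n/w(n)$, and choose $t_n\in[n,T_n]$ maximizing $w(t)(T_n-t)$ within a factor $1-1/n$. With $w_n=w(t_n)$, we have $w_n(T_n-t_n)\ge n-1$, and so $w(t_n+\theta/w_n)\le(1+o(1))w_n$ for $0\le\theta\le1$. Proposition~\ref{prp:local} with $\Theta=[0,1]$ shows that $G$ has the type of $G_\gamma$ with $\gamma\ge0$.

\smallskip\noindent{\em Without concentration.}
Let $P$ be the law of $V$ and $\Sigma$ its support. For $j=0,1,2$, the law proportional to $v^jP(\dd v)$ is the limit of $U_{d+j}/\E U_d$ along the subsequence, so it has the type of $G$. It is thus the image of $P$ by an increasing affine map $A_j$. These maps send $\Sigma$ onto itself, so they fix $\min\Sigma$ and commute. Size biasing increases the mean, so $A_1$ has slope $q>1$ and $\Sigma$ is infinite. The images of $P$ by $A_2A_1$ and by $A_1A_2$ are proportional to
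\[
A_2^{-1}(v)\,v^2P(\dd v)\qquad\text{and}\qquad\big(A_1^{-1}(v)\big)^2\,vP(\dd v).
\]
The two polynomials are proportional on $\Sigma$, hence everywhere. Dividing by $v$ and setting $v=0$ gives $A_1^{-1}(0)=0$. So $A_1(v)=qv$ and $P\in\mathcal S$.

\smallskip\noindent{\em Each of these laws occurs.}
For $\gamma>0$ take $\psi(u)=(1-u)^{\gamma^{-2}-1}\I\{u<1\}$. Then $U_d$ is ${\rm Beta}(d+1,\gamma^{-2})$, and its standardized version tends to $G_\gamma$. The normal shape function gives $G_0$ in the first statement. The last part of the proof of Theorem~\ref{thm:light}, with $\varphi(u)=\I\{u<1\}$, gives it in the second.

Finally, let $V$ have a law in $\mathcal S$, and let $\psi$ be the density of $V+\xi$, with $\xi$ independent and uniform on $[0,1]$. By induction, weighting the law of $V$ by $v^d$ gives that of $q^dV$, and $\E V^d=(\E V)^dq^{d(d-1)/2}$. From
\[
V^d\le(V+\xi)^d\le(1+d^{-2})^dV^d+(d^2+1)^d
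\]
we get $\E(V+\xi)^d\sim\E V^d$. So the laws of $(V,\xi)$ weighted by $(V+\xi)^d$ and by $V^d$ are at total variation distance $o(1)$, and $U_d/q^d\Rightarrow V$. Moments converge too, since $\E U_d^j\sim\E V^{d+j}/\E V^d=q^{jd}\E V^j$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Apart from \citet{AP}, the closest work is that of \citet{BKR}. The principle behind Proposition~\ref{prp:local}, that a limit must keep its type under tilting and is therefore normal or Gamma, is theirs. The concentrated case of Theorem~\ref{thm:standard}, which covers compact support, is essentially their theorem combined with Proposition~\ref{prp:fill}. They assume convergence along a real parameter. What we add is that, along the integers, their conclusion can fail completely, together with the exact tail condition under which it survives in each class $\cM(\varphi)$. \citet{SE} study concentration and marginals for fixed $\psi$, but not the fluctuations of $U_d$. Limits of biased laws under rescaling alone, with no centering, lead to lognormal moments; see \citet{JBH}. As for technique, letting one term dominate at a time is familiar from gap series and from Doeblin's universal laws, and the choice of $t_n$ in the first case of the proof of Theorem~\ref{thm:light} is borrowed from the rescaling lemma of \citet{Z}.

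The proof of Theorem~\ref{thm:convex} does not use the concentration stated in \citet[Theorem~3, arXiv version]{AP}, because that statement needs a further assumption. Indeed, let $L(2^k)=4^k$ and $L(3\cdot2^{k-1})=4^k+1$ for $k\ge0$, with $L(0)=0$ and $L$ linear in between. Their assumptions hold, the ratio conditions on $L(u)/\log u$ being a consequence of the monotonicity of $L$. For $d=4^k$, the density of $U_d$ is largest at $u_d=2^k$ and stays above $2/3$ of its maximum on $[u_d,3u_d/2]$. So $\P(|U_d/u_d-1|\le1/10)\le1/2$ for all these $d$.

\bigskip
{\em What does this mean for universality?}
For light tails, our results support the view that the limit retains very little of $\psi$, and show that this owes nothing to smoothness. For a nonincreasing $\psi$ with a stretched exponential tail, the type of the limit, if there is one, is described by a single number in $[0,1]$.

Past the threshold this is no longer so, even for Gaussian scale mixtures that have all their moments and concentrate on a thin shell. For example, take $G$ uniform on two points in Theorem~\ref{thm:heavy}. Given a fixed number $n\ge3$ of independent observations, divide the smallest gap between their magnitudes by the range of the magnitudes. As $d\to\infty$, this ratio falls below any fixed $\eta>0$ with probability at least $1-2^{1-n}-o(1)$. For any shape function with a normal or Gamma limit, the same probability has a limit that vanishes as $\eta\to0$. So a sample whose size does not grow with $d$ tells the two apart, without using the radius or the width of the shell.

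\end{document}
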